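# Sharp Margin Thresholds for Conflict-Free Task Scheduling at Small Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to limit interference in multi-task learning is to join two tasks when their gradient cosine is below $-\tau$, color the resulting graph, and train one color at a time. The graph can be recovered from noisy gradients if every cosine is at least $\gamma$ away from $-\tau$. We show that this margin also controls the length of the best schedule. Fix $0\le\tau\le1/4$ and consider the worst case over $K$ tasks in any dimension. The number of groups needed is $\Theta(1)$ for $\gamma>(1+\tau)/5$, is $\Theta(\log K)$ for $(1+\tau)/7<\gamma\le(1+\tau)/5$, and is $\exp((\log K)^{1-o(1)})$ for $0<\gamma<(1+\tau)/7$. Above $(1+\tau)/7$, a randomized conflict-free scheduler activates each task with a probability independent of $K$, the dimension and the number of conflicts. Below $(1+\tau)/7$, no conflict-free scheduler can guarantee this. The upper bounds use projections in Euclidean space and have very large constants. The main lower bound uses matrices over $\mathbb F_2$ and algebraic curves. The boundary value $\gamma=(1+\tau)/7$ remains open.

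## 1 Introduction

Multi-task learning (MTL) fits several objectives with shared parameters, so a step that helps one task can hurt another. Grouping methods respond by updating only compatible tasks together. The cost is delay, since a task waits while the other groups take their turns.

Patapati and Noronha [1] formalize this approach in their scheduler SON-GOKU. It thresholds gradient cosines at $-\tau$, colors the conflict graph greedily, and cycles through the colors. Two of their guarantees are our starting point. First, a separation margin $\gamma$ around the threshold allows exact recovery of the graph. Second, the cycle has length at most $\Delta+1$, where $\Delta$ is the maximum degree.

The second guarantee is useful when conflicts are rare, but two opposing clusters already give $\Delta=K/2$. For arbitrary gradients, even an optimal coloring can need polynomially many groups [6]. We ask whether the margin, which is assumed anyway, removes this obstacle. *If every pair of tasks is clearly in conflict or clearly compatible, must a short schedule exist?*

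The answer changes at two explicit values of the margin. Take $\tau=0$, so that the hypothesis reads $|\cos|\ge\gamma$ for all pairs. A constant number of groups always suffices exactly when $\gamma>1/5$. A constant update frequency for every task is always possible when $\gamma>1/7$, and can be impossible when $\gamma<1/7$.

Our contributions are the following.

- For every $\tau\in[0,1)$ and $\gamma>(1+\tau)/7$, we give a conflict-free scheduler that activates every task with constant probability. This yields a cycle of length $O(\log K)$.
- For $\gamma>(1+\tau)/5$, we prove that a constant number of groups suffices. This condition is necessary when $\tau\le1/4$.
- For $\tau\le5/16$ and $\gamma<(1+\tau)/7$, we construct tasks for which every conflict-free schedule gives some task frequency at most $\exp(-(\log K)^{1-o(1)})$.
- When a margin above $(1+\tau)/7$ holds at every step, we derive an $O(1/\sqrt T)$ nonconvex rate under the usual SGD assumptions. It is independent of $K$ and $\Delta$ and allows the graph to change at every step.

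## 2 Related Work

We discuss three lines of work and then the tools that we borrow.

*Task grouping.* Earlier methods select groups from measured transfer or affinity [2,3], or update groups sequentially [4]. We take the conflict graph, the margin assumption and the scheduling goal from [1], where the margin is used for estimation.

*Vector coloring.* For $\tau>0$, the normalized gradients form a vector $(1+1/\tau)$-coloring of the conflict graph. Karger, Motwani and Sudan [5] color such graphs with $K^{1-\Omega(\tau)}$ colors. Feige, Langberg and Schechtman [6] show that $K^{\Omega(1)}$ colors can be necessary. These are the closest general bounds that we know. The first does not use a margin, and the second does not provide one.

*Restricted inner products.* There are strong structure theorems for spherical codes with inner products in $[-1,-\beta]\cup\{\alpha\}$ [7,8]. We allow a whole interval in place of the single value $\alpha$. Constant margin is also closely tied to constant-cost randomized communication [9]. Chromatic numbers have been studied for the subclass of such graphs defined by equality tests [10]. We know of no earlier sharp margin threshold for coloring.

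*Tools.* Lemma 8 is a Euclidean version of the partition into good sets of Malliaris and Shelah [11], proved with a perceptron-type potential. Our use of alternating projections was suggested by stability theory in Hilbert spaces [12]. The coin-flipping step is Hansel's argument [13]. The logarithmic lower bound uses the shift graphs of Erdős and Hajnal [14]. The main lower bound combines the eigenvalues of Hermitian forms graphs [15], Green's application [16] of the Croot–Lev–Pach method [17], and Randriambololona's description of squares of codes by twisted products [18].

## 3 Problem Setup

### 3.1 Data and Notation

There are $K$ tasks with nonzero shared-parameter gradients in $\mathbb R^d$. Let $X$ be the set of their unit directions. Tasks with the same direction can be scheduled together, so we identify tasks with points of $X$.

**Conflict graph.** Fix a tolerance $\tau\in[0,1)$. The graph $G(X)$ joins $x,y\in X$ when $\langle x,y\rangle<-\tau$. A *compatible group* is an independent set of $G(X)$.

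**Margin.** For $\gamma\in(0,1]$, the set $X$ has *margin $\gamma$* if
$$|\langle x,y\rangle+\tau|\ge\gamma\qquad\text{for all }x,y\in X.\tag{1}$$
We use the same definitions for finite subsets of the unit ball. Condition (1) includes the case $x=y$, which is automatic for unit vectors.

### 3.2 Goal

A conflict-free schedule activates one compatible group per step. The shortest cycle that visits every task has length $\chi(G(X))$.

The fractional chromatic number $\chi_f$ measures average delay. By definition, $1/\chi_f$ is the largest $p$ for which some random compatible group contains each task with probability at least $p$. No schedule can give every task a larger frequency.

Let $m(K)$ and $m_f(K)$ be the largest values of $\chi(G(X))$ and $\chi_f(G(X))$ over sets of at most $K$ unit vectors, in any dimension, with margin $\gamma$. Then $m_f(K)\le m(K)\le K$. We study their growth for fixed $\tau$ and $\gamma$.

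## 4 Proposed Approach

Assume $\gamma>(1+\tau)/7$. The scheduler gives each task a bounded list of subsets of $X$. We will show that any two conflicting tasks both list a subset that contains exactly one of them. Set
$$\gamma'=\frac12\Big(\gamma+\frac{1+\tau}7\Big),\qquad \delta=\frac{\gamma-\gamma'}{3000},\qquad J=\lceil\delta^{-2}\rceil^{26}.$$

### 4.1 Building the Lists

For $u\in\mathbb R^d$, define
$$\operatorname{mar}(u)=\min_{w\in X}|\langle u,w\rangle+\tau|,\qquad \Lambda(u)=\{w\in X:\langle u,w\rangle<-\tau\}.$$
Let $w(u)\in X$ attain the minimum, with ties broken by a fixed rule.

For each subspace $A$, fix a $\delta$-net $\mathcal N(A)$ of its unit ball with at most $(3/\delta)^{\dim A}$ points. A *move* replaces $A$ by $A+\operatorname{span}\{w(u)\}$ for some $u\in\mathcal N(A)$. Let $\mathcal H(x)$ be the family of subspaces reachable from $\operatorname{span}\{x\}$ in at most $J$ moves. The list of task $x$ is
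$$\mathcal L(x)=\{\Lambda(u):u\in\mathcal N(A),\ A\in\mathcal H(x)\}.$$
All these subspaces have dimension at most $J+1$. Hence $|\mathcal L(x)|\le C:=(3/\delta)^{(J+1)(J+2)}$.

### 4.2 Schedule Generation

For each distinct set $\Lambda$ appearing in the lists, flip an independent fair coin to select either $\Lambda$ or $X\setminus\Lambda$. Activate $x$ if it lies on the selected side of every $\Lambda\in\mathcal L(x)$.

### 4.3 Time Complexity

Each list requires a bounded number of scans of $X$, and equal sets can be identified by radix sorting. The total is $O(K^2d)$ real arithmetic operations, with a hidden constant depending on $\tau$ and $\gamma$.

## 5 Theoretical Analysis

We state the guarantees here. Complete proofs are in Supplementary Sections A–D.

### 5.1 The Three Regimes

**Theorem 1.** *Fix $\tau\in[0,1/4]$ and $\gamma\in(0,1]$. As $K\to\infty$:*

| Margin | Cycle length $m(K)$ | Average delay $m_f(K)$ |
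|---|---|---|
| $\gamma>\frac{1+\tau}5$ | $\Theta(1)$ | $\Theta(1)$ |
| $\frac{1+\tau}7<\gamma\le\frac{1+\tau}5$ | $\Theta(\log K)$ | $\Theta(1)$ |
| $\gamma<\frac{1+\tau}7$ | $\exp((\log K)^{1-o(1)})$ | $\exp((\log K)^{1-o(1)})$ |

This follows from Theorems 2–4 and the bounds $m_f(K)\le m(K)\le K$.

### 5.2 Constant Update Frequency Above $(1+\tau)/7$

**Theorem 2.** *Let $\tau\in[0,1)$, and let $X$ be a set of $K$ unit vectors with margin $\gamma>(1+\tau)/7$. The scheduler of Section 4 always activates a compatible group. Each task is active with probability at least $p=2^{-C}$, which depends only on $\tau$ and $\gamma$. Consequently $\chi_f(G(X))\le1/p$ and $\chi(G(X))\le1+p^{-1}\ln K$.*

The proof projects a task alternately onto its own subspace and that of a conflicting task. The inequality $4\lambda^3\le1+3\lambda$ on $[-1,1]$ prevents the resulting inner products from crossing the margin. The conflict therefore persists until the projections nearly stop moving, at a vector that both tasks can approximate.

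### 5.3 Cycles of Bounded Length Above $(1+\tau)/5$

**Theorem 3.** *(a) If $\tau\in[0,1)$ and $\gamma>(1+\tau)/5$, then $m(K)$ is bounded by a function of $\tau$ and $\gamma$.*

*(b) If $\tau\le1/4$ and $\gamma\le(1+\tau)/5$, then $m(K)\ge\frac12\log_2K-O(1)$.*

### 5.4 Long Schedules Below $(1+\tau)/7$

**Theorem 4.** *Let $\tau\in[0,5/16]$.*

*(a) If $\gamma<(1+\tau)/7$, then $m_f(K)\ge\exp((\log K)^{1-o(1)})$.*

*(b) If $\gamma<(1+\tau)/31$, there is $c>0$ such that $m_f(K)\ge K^c$ for infinitely many $K$.*

These bounds apply to schedulers with exact gradients and unlimited computation. Thus a conflict graph can be easy to recover and still admit no short schedule.

### 5.5 Nonconvex Convergence as Task Relations Change

Let $F=\frac1K\sum_kL_k$ be $L$-smooth, with $F(\theta_0)-\inf F\le F_0$. At step $t$, build the conflict graph from directions $X_t$ that may depend arbitrarily on the past. Run the scheduler with fresh coins. Then drop active tasks at random so that each task lies in the active set $S_t$ with probability exactly $p$, and update
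$$\theta_{t+1}=\theta_t-\frac{\eta}{pK}\sum_{k\in S_t}g_k^{(t)}.$$

**Corollary 5.** *Suppose every $X_t$ has the same margin $\gamma>(1+\tau)/7$. Suppose that, given the past and $S_t$, each $g_k^{(t)}$ has mean $\nabla L_k(\theta_t)$ and second moment at most $G^2$. Then every $S_t$ is compatible in $G(X_t)$, and each task is updated once per $1/p$ steps in expectation. With $\eta=\sqrt{2pF_0/(LG^2T)}$,*
$$\min_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le G\sqrt{\frac{2LF_0}{pT}}.$$

## 6 Discussion

**Estimated gradients.** Suppose the true directions have margin $\gamma$ and all estimated cosines have error at most $\zeta<\gamma$. The estimates then have the same graph and margin $\gamma-\zeta$. Theorem 2 applies to them whenever $\gamma-\zeta>(1+\tau)/7$.

**Greedy coloring does not attain these bounds.** Let $\gamma=(1-\tau)/3$ and $a=\tau+\gamma$. For $1\le i\le K/2$, take $x_i^\pm=\pm\sqrt a\,e_0+\sqrt{1-a}\,e_i$. These vectors have margin $\gamma$, which exceeds $(1+\tau)/5$ when $\tau<1/4$. Their graph is a complete bipartite graph minus a perfect matching. All degrees are equal, so largest-first greedy coloring may use the order $x_1^+,x_1^-,x_2^+,x_2^-,\dots$. It then uses $K/2$ colors where two suffice.

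**Limitations.** Our constants are far too large for direct use, and we make no claim about how often training produces these margins. We do not settle the case $\gamma=(1+\tau)/7$. We also do not know whether a polynomial lower bound holds for every smaller margin. The upper bounds hold at all tolerances, but we prove sharpness of $(1+\tau)/5$ only for $\tau\le1/4$, and of $(1+\tau)/7$ only for $\tau\le5/16$.

## 7 Conclusion

The margin that makes a conflict graph recoverable also governs its worst-case schedule length. For $\tau\le1/4$, the number of groups passes from constant to logarithmic at $(1+\tau)/5$, and from logarithmic to $\exp((\log K)^{1-o(1)})$ at $(1+\tau)/7$. Above the lower threshold, conflict-free scheduling needs no sparsity assumption.

---

## Supplementary Material

### A Proof of Theorem 2

The function $\operatorname{mar}$ is $1$-Lipschitz, and
$$\|u-u'\|<\operatorname{mar}(u)\quad\Longrightarrow\quad\Lambda(u')=\Lambda(u).\tag{2}$$

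Fix an edge $xy$. For subspaces $A\ni x$ and $B\ni y$ with orthogonal projections $P$ and $Q$, define
$$x_0=x,\quad x_1=Qx_0,\quad x_2=Px_1,\quad x_3=Qx_2,\ \dots$$

**Lemma 6.** *Let $x\in A_0\subseteq\dots\subseteq A_J$ and $y\in B_0\subseteq\dots\subseteq B_J$. Write $x_j^t$ for the vectors defined by $(A_t,B_t)$. There is $t<J$ with $\|x_j^{t+1}-x_j^t\|\le52\delta$ for all $j\le26$.*

*Proof.* Put $n=\lceil\delta^{-2}\rceil$. We construct nested integer intervals $I_j$ of length $n^{26-j}$ and vectors $\xi_j$ of norm at most $1$ such that
$$\|x_j^t-\xi_j\|\le j\delta\qquad(t\in I_j).$$
Start with $I_0=[0,J]$ and $\xi_0=x$.

Given $I_j$, let $\Pi_t$ be the projection that takes $x_j^t$ to $x_{j+1}^t$. Its range increases with $t$. The increments of $\Pi_t\xi_j$ are therefore orthogonal, and their squared norms sum to at most $1$.

Split $I_j$ into $n$ consecutive intervals of equal length, sharing endpoints. On one of them the squared increments sum to at most $\delta^2$. Call it $I_{j+1}$, let $t_0$ be its left endpoint, and set $\xi_{j+1}=\Pi_{t_0}\xi_j$. For $t\in I_{j+1}$,
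$$\|x_{j+1}^t-\xi_{j+1}\|\le\|\Pi_t(x_j^t-\xi_j)\|+\|\Pi_t\xi_j-\Pi_{t_0}\xi_j\|\le(j+1)\delta.$$
Finally $I_{26}=[t,t+1]$ for some $t$, and this $t$ has the required property. ∎

**Lemma 7.** *There are $A\in\mathcal H(x)$ and $B\in\mathcal H(y)$ such that $\operatorname{mar}(x_j)\ge\gamma'$ for all $j\le26$.*

*Proof.* Start with $A=\operatorname{span}\{x\}$ and $B=\operatorname{span}\{y\}$. Suppose some $j\in\{1,\dots,26\}$ satisfies
$$\operatorname{mar}(x_j)<\operatorname{mar}(x_{j-1})-106\delta.\tag{3}$$
The vector $x_j$ was obtained by projecting onto one of the two subspaces. Choose a net point $u$ of that subspace within $\delta$ of $x_j$, and let $w=w(u)$. Then
$$|\langle x_j,w\rangle+\tau|\le\operatorname{mar}(x_j)+2\delta<|\langle x_{j-1},w\rangle+\tau|-104\delta.$$
Hence $|\langle x_{j-1}-x_j,w\rangle|>104\delta$.

Make the move that adds $w$ to this subspace, and recompute the projections. Now $\langle x_{j-1}-x_j,w\rangle=0$, so one of $x_{j-1},x_j$ has changed by more than $52\delta$. By Lemma 6, this cannot happen $J$ times in succession.

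The process therefore stops after fewer than $J$ moves, with (3) false for every $j$. Since $\operatorname{mar}(x_0)\ge\gamma$, we get $\operatorname{mar}(x_j)\ge\gamma-26\cdot106\delta\ge\gamma'$. ∎

Fix the subspaces given by Lemma 7.

**Step 1: the conflict persists.** The operator $U(u,v)=(Pv,Qu)$ is a self-adjoint contraction on the external direct sum $A\oplus B$. Let $\xi=(x,y)/\sqrt2$ and $\mu_n=\langle U^n\xi,\xi\rangle$. For odd $n=2i+1$,
$$\mu_n=\tfrac12\big(\langle x,(QP)^iy\rangle+\langle y,(PQ)^ix\rangle\big)=\langle x_{n-1},y\rangle.$$
Thus $|\mu_n+\tau|\ge\gamma'$ for odd $n\le27$.

On $[-1,1]$ we have $1+3\lambda-4\lambda^3=(1-\lambda)(1+2\lambda)^2\ge0$. Applying this to the eigenvalues of $U^n$ gives $\mu_{3n}\le(1+3\mu_n)/4$. If $n\in\{1,3,9\}$ and $\mu_n\le-\tau-\gamma'$, then
$$\mu_{3n}\le\frac{1-3\tau-3\gamma'}4<-\tau+\gamma',$$
because $7\gamma'>1+\tau$. The margin now forces $\mu_{3n}\le-\tau-\gamma'$. Starting from $\mu_1=\langle x,y\rangle\le-\tau-\gamma$, we obtain $\langle x_{26},y\rangle=\mu_{27}<-\tau$.

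**Step 2: the set $\Lambda(x_{26})$ separates the tasks.** Step 1 gives $y\in\Lambda(x_{26})$. Let $W=PQP$, so that $0\preceq W\preceq I$. Then $\langle x_{26},x\rangle=\langle W^{13}x,x\rangle\ge0$, and hence $x\notin\Lambda(x_{26})$.

**Step 3: both tasks list this set.** We have $\|x_j\|^2=\langle W^jx,x\rangle$ for all $j$. Therefore
$$\|x_{26}-x_{27}\|^2=\langle W^{26}(I-W)x,x\rangle\le\max_{0\le s\le1}s^{26}(1-s)\le\frac1{26e}<\frac1{64}.$$
Choose $u\in\mathcal N(A)$ within $\delta$ of $x_{26}$, and $u'\in\mathcal N(B)$ within $\delta$ of $x_{27}$. Both points are within $1/8+\delta<1/7<\gamma'$ of $x_{26}$. By (2),
$$\Lambda(x_{26})=\Lambda(u)=\Lambda(u')\in\mathcal L(x)\cap\mathcal L(y).$$

The coin for this set rejects one of $x,y$, so the active group is compatible. Each task $x$ is active with probability $2^{-|\mathcal L(x)|}\ge p$. Finally, $\lfloor p^{-1}\ln K\rfloor+1$ independent groups miss some task with probability less than $1$. This proves the bound on $\chi$. ∎

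### B Proof of Theorem 3

#### B.1 A partition lemma

Let $Y$ be a finite subset of the unit ball. Call $v\in\operatorname{conv}Y$ an *$\varepsilon$-limit* of $Y$ if, for every $z$ in the unit ball, some $y\in Y$ satisfies $|\langle y-v,z\rangle|\le\varepsilon$.

Suppose $X$ has margin $g$, and $v,v'$ are $\varepsilon$-limits of subsets of $X$, possibly equal. Applying the definition twice gives
$$|\langle v,v'\rangle+\tau|\ge g-2\varepsilon.\tag{4}$$

**Lemma 8.** *Every finite subset $Y$ of the unit ball has a partition into at most $b=2^{\lfloor\varepsilon^{-2}\rfloor+1}$ parts with the following property. Each part has a center $v$ that is an $\varepsilon$-limit of $Y$ and satisfies $0\le\langle y-v,v\rangle\le\varepsilon$ for all $y$ in the part.*

*Proof.* We recursively process nonempty subsets $Y'$, starting with $Y$. Let $v$ be the point of minimum norm in $\operatorname{conv}Y'$. Every $u\in\operatorname{conv}Y'$ satisfies $\langle u-v,v\rangle\ge0$, and so
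$$\|u\|^2\ge\|v\|^2+\|u-v\|^2.\tag{5}$$

If $v$ is an $\varepsilon$-limit of $Y'$, output the part $\{y\in Y':\langle y-v,v\rangle\le\varepsilon\}$ and recurse on the rest. Otherwise, some $z$ in the unit ball has $|\langle y-v,z\rangle|>\varepsilon$ for all $y\in Y'$. Split $Y'$ by the sign of this inner product and recurse on both sides.

In either case, each new convex hull is at distance more than $\varepsilon$ from $v$. By (5), the squared minimum norm increases by more than $\varepsilon^2$. The recursion tree is binary and has depth at most $\varepsilon^{-2}$, so it has at most $b$ nodes. ∎

#### B.2 The upper bound

Set $\varepsilon=(5\gamma-1-\tau)/600<1/50$. For $0\le i\le50$, say that a finite set has *level $i$* if its squared norms are at most $1-i/50$ and it has margin $\gamma-2i\varepsilon$. We prove by downward induction that sets of level $i$ have chromatic number at most a constant $c_i$. Clearly $c_{50}=1$, and level $0$ gives part (a).

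Let $X$ have level $i<50$, and write $R=1-i/50$ and $g=\gamma-2i\varepsilon$. Then
$$5g>1+\tau+9\varepsilon.\tag{6}$$
Two points at distance at most $2/5<2g$ have identical neighborhoods and can receive the same color. We may therefore assume that distinct points of $X$ are more than $2/5$ apart.

Partition $X$ by Lemma 8 and use a separate palette for each part. Fix a part $Y$ with center $c$. By (4) and convexity,
$$\|c\|^2\ge g-2\varepsilon-\tau,\qquad 0\le\langle u-c,c\rangle\le\varepsilon\quad(u\in\operatorname{conv}Y).\tag{7}$$

For each $x\in Y$, apply Lemma 8 to its neighbors in $Y$. Denote the centers by $v_1(x),v_2(x),\dots$. Each center is a convex combination of neighbors of $x$, so $\langle v_k(x),x\rangle\le-\tau-g$. The *type* of $x$ records, for each $k\le b$, whether $v_k(x)$ exists and, if so, the integer $\lfloor\|v_k(x)\|^2/\varepsilon\rfloor$.

Consider an edge $xy$ in $Y$ whose endpoints have the same type. Suppose $y$ lies in the $k$-th part of the neighborhood of $x$, and put $v=v_k(x)$ and $v'=v_k(y)$. Then
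$$\|y-v\|^2\le R-\|v\|^2,\qquad\|v'-c\|^2\le\|v'\|^2-\|c\|^2,\qquad\|v'\|^2\le\|v\|^2+\varepsilon.$$
Using these bounds, (7) and (6), we get
$$\begin{aligned}
\langle v,v'\rangle&=\langle y,v'\rangle+\langle v-y,v'-c\rangle+\langle v-y,c\rangle\\
&\le-\tau-g+\tfrac12\big(\|v-y\|^2+\|v'-c\|^2\big)+\varepsilon\\
&\le-\tau-g+\tfrac12(1+\tau-g+3\varepsilon)+\varepsilon\\
&<-\tau+g-2\varepsilon.
\end{aligned}$$
By (4), $\langle v,v'\rangle<-\tau$, so the two centers conflict. There are two cases.

*Case 1: $\|v\|^2\ge R-1/25$.* Then $\|y-v\|\le1/5$, which holds for at most one $y$ for each pair $(x,k)$. The edges arising in this case have an orientation with out-degree at most $b$. They can therefore be properly colored with $2b+1$ colors.

*Case 2: $\|v\|^2<R-1/25$.* Let $X'$ be the set of all neighborhood centers with squared norm at most $R-1/50$. It contains $v$ and $v'$, and it has level $i+1$ by (4). Fix a proper coloring of $G(X')$ with $c_{i+1}$ colors. Assign to each $x$ the tuple of colors of $v_1(x),\dots,v_b(x)$, using a blank for centers that are absent or outside $X'$. The tuples of $x$ and $y$ differ in position $k$.

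The type, the Case 1 color and the Case 2 tuple together give a proper coloring of $Y$. We can thus take
$$c_i=b\,(2+1/\varepsilon)^b\,(2b+1)\,(c_{i+1}+1)^b.$$
This proves part (a). ∎

#### B.3 The lower bound

**Lemma 9.** *Suppose the vertices of a graph $H$ are assigned unit vectors such that $1-\langle x,y\rangle\ge a_1$ on edges and $1-\langle x,y\rangle\le a_0$ on all other pairs. If*
$$a_1\ge1+\tau+\gamma\qquad\text{and}\qquad\frac{a_0}{a_1}\le\frac{1+\tau-\gamma}{1+\tau+\gamma},$$
*then $H$ is the conflict graph of unit vectors with margin $\gamma$.*

*Proof.* Put $\rho=(1+\tau+\gamma)/a_1\le1$ and replace $x$ by $(\sqrt\rho\,x,\sqrt{1-\rho})$. This multiplies every value $1-\langle x,y\rangle$ by $\rho$. ∎

Now take the vectors $(e_i-e_j)/\sqrt2$ for $1\le i<j\le n$. The pairs $(i,j),(j,k)$ have inner product $-1/2$, and we declare them edges. All other inner products are nonnegative. Lemma 9 applies with $a_1=3/2$ and $a_0=1$ whenever $\tau\le1/4$ and $\gamma\le(1+\tau)/5$.

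In a proper coloring, let $C_i$ be the set of colors used on pairs with first entry $i$. For $i<j$, the color of $(i,j)$ lies in $C_i\setminus C_j$. The $n$ sets $C_i$ are therefore distinct, so at least $\log_2n$ colors are used. Taking $n=\lfloor\sqrt K\rfloor$ proves part (b). ∎

### C Proof of Theorem 4

#### C.1 From codes to conflict graphs

We use the following case of [16, Theorem 1.3].

> Let $0<M\le N$, and let $\Phi:\mathbb F_2^M\to\mathbb F_2^N$ be a polynomial map of degree at most $2$ with $|\Phi^{-1}(0)|$ odd. If $I\subseteq\mathbb F_2^N$ and $(I-I)\cap\operatorname{im}\Phi=\{0\}$, then $|I|\le2^{N+1}e^{-M^2/(8N)}$.

Let $\mathcal P$ be a finite set, and let $Z$ be an $\mathbb F_2$-space of functions $\mathcal P\to\mathbb F_2^u$ of dimension $M\ge1$. For $z\in Z$, define the matrix-valued function $\sigma(z)(P)=z(P)z(P)^{\mathsf T}$. Let $Z^{(2)}$ be the span of these functions, and let $N$ be its dimension. Taking diagonals maps $Z^{(2)}$ linearly onto $Z$ and sends $\sigma(z)$ to $z$. Hence $M\le N\le u^2|\mathcal P|$.

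Let $H_Z$ be the graph on $Z^{(2)}$ that joins $D$ and $D'$ when $D+D'=\sigma(z)$ for some $z\ne0$. Green's theorem with $\Phi=\sigma$ bounds its independent sets and gives
$$\chi_f(H_Z)\ge\tfrac12e^{M^2/(8N)}.\tag{8}$$

**Lemma 10.** *Suppose nonzero elements of $Z$ vanish on at most an $\alpha$ fraction of $\mathcal P$, and nonzero elements of $Z^{(2)}$ on at most a $\beta$ fraction. Then the vertices of $H_Z$ can be assigned unit vectors with $1-\langle x,y\rangle\ge\frac32(1-\alpha)$ on edges and $1-\langle x,y\rangle\le\frac38(3+\beta)$ on all other pairs.*

*Proof.* A symmetric matrix $E$ over $\mathbb F_2$ defines a Hermitian form on $\mathbb F_4^u$, and $\lambda^{\mathsf T}E\bar\lambda\in\mathbb F_2$ for all $\lambda$. Hermitian forms over finite fields have orthogonal bases. In suitable coordinates this expression is therefore $\sum_{i\le\operatorname{rank}E}\lambda_i\bar\lambda_i$. Since $\lambda_i\bar\lambda_i=1$ for the three nonzero elements of $\mathbb F_4$,
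$$\mathbb E_{\lambda\in\mathbb F_4^u}(-1)^{\lambda^{\mathsf T}E\bar\lambda}=(-1/2)^{\operatorname{rank}E}.$$

Assign to $D$ the unit vector $x_D$ proportional to $\big((-1)^{\lambda^{\mathsf T}D(P)\bar\lambda}\big)_{P,\lambda}$. With $E=D+D'$,
$$\langle x_D,x_{D'}\rangle=\mathbb E_{P\in\mathcal P}\,(-1/2)^{\operatorname{rank}E(P)}.$$
If $E=0$, this equals $1$. If $E=\sigma(z)$ with $z\ne0$, it is at most $-\frac12(1-\alpha)+\alpha$, which is the claimed bound on edges.

Otherwise let $z\in Z$ be the diagonal of $E$. Then $E+\sigma(z)$ is a nonzero element of $Z^{(2)}$. A symmetric matrix of rank one over $\mathbb F_2$ equals $vv^{\mathsf T}$, where $v$ is its diagonal. Thus $E(P)$ has rank one only where $E+\sigma(z)$ vanishes, which is at most a $\beta$ fraction of $\mathcal P$. Every other rank contributes at least $-1/8$. The inner product is therefore at least $-\beta/2-(1-\beta)/8$, as claimed. ∎

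To control $\beta$, we use the twisted products of [18]. Identify $\mathbb F_2^u$ with the field $\mathbb F=\mathbb F_{2^u}$.

**Lemma 11.** *Suppose that for each $0\le k\le u/2$, every function $\sum_tz_t^{1+2^k}$ with $z_t\in Z$ is either zero on $\mathcal P$ or vanishes on at most a $\beta$ fraction of $\mathcal P$. Then nonzero elements of $Z^{(2)}$ vanish on at most a $\beta$ fraction.*

*Proof.* The maps $a\mapsto a^{2^i}$, for $0\le i<u$, form an $\mathbb F$-basis of the $\mathbb F_2$-linear maps $\mathbb F\to\mathbb F$. So do the coordinate functionals. Hence, for $a_t\in\mathbb F$, the matrix $\sum_ta_ta_t^{\mathsf T}$ is zero exactly when $\sum_ta_t^{2^i+2^j}=0$ for all $i,j$.

Applying Frobenius powers and swapping $i,j$ reduces these equations to $\sum_ta_t^{1+2^k}=0$ for $0\le k\le u/2$. Thus the zeros of $\sum_t\sigma(z_t)$ are the common zeros of the functions $\sum_tz_t^{1+2^k}$. If $\sum_t\sigma(z_t)\ne0$, one of these functions is nonzero. ∎

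#### C.2 Proof of part (a)

Let $q=2^s$, $u=2s$ and $h\ge2$. We use the Hermitian tower [19]:
$$\mathcal P=\{t\in\mathbb F_{q^2}^h:\ t_{i+1}^q+t_{i+1}=t_i^{q+1}\text{ for }1\le i<h\}.$$
Each right side lies in $\mathbb F_q$, and the trace to $\mathbb F_q$ is onto and $q$-to-one. Hence $|\mathcal P|=q^{h+1}$. The following zero count is standard, and we include a proof.

**Lemma 12.** *A polynomial of degree at most $\ell$ either vanishes on $\mathcal P$ or has at most $\ell(q+1)^{h-1}$ zeros there. The bound on zeros holds for every nonzero polynomial of degree at most $\ell<q$.*

*Proof.* Let $\mathcal R$ be the polynomial ring modulo the defining equations. The monomials $t^a$ with $a_2,\dots,a_h<q$ form a basis. Give $t_i$ the weight $q^{h-i}(q+1)^{i-1}$.

The weight of a basis monomial modulo $q^{h-1}$ determines $a_h,a_{h-1},\dots,a_2$ in turn, and every residue occurs. Since $t_1$ has weight $q^{h-1}$, the basis monomials have distinct weights, and these include all large integers.

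For nonzero $f\in\mathcal R$, let $\operatorname{wt}f$ be the largest weight in its expansion. Replacing $t_{i+1}^q$ by $t_i^{q+1}+t_{i+1}$ produces one term of the same weight and one lighter term. Every monomial therefore equals a basis monomial of the same weight plus lighter terms. It follows that $\mathcal R$ is a domain and $\operatorname{wt}(ff')=\operatorname{wt}f+\operatorname{wt}f'$.

Let $\mathcal R_n$ be the span of the basis monomials of weight at most $n$. For large $n$, the subspace $f\mathcal R_{n-\operatorname{wt}f}$ has codimension $\operatorname{wt}f$ in $\mathcal R_n$. Evaluation on the zeros of $f$ annihilates this subspace and, for large $n$, maps $\mathcal R_n$ onto all functions on those zeros. Hence $f$ has at most $\operatorname{wt}f$ zeros.

A polynomial of degree at most $\ell$ is either zero in $\mathcal R$ or has weight at most $\ell(q+1)^{h-1}$. If $\ell<q$, it is already a combination of basis monomials, so it is zero in $\mathcal R$ only if it is the zero polynomial. ∎

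Now let $\tau\le5/16$ and $\gamma<(1+\tau)/7$. Then
$$1+\tau+\gamma<\frac32,\qquad\frac{1+\tau-\gamma}{1+\tau+\gamma}>\frac34.$$
We can therefore fix $\beta\in(0,1)$ so small that $a_1=\frac32(1-\beta)$ and $a_0=\frac38(3+\beta)$ satisfy Lemma 9.

Fix $h$, let $q$ be large, and put $r=\lfloor\beta q/2\rfloor$. Let $Z$ consist of the restrictions to $\mathcal P$ of polynomials of degree at most $r$. Elements of $Z$, and the functions in Lemma 11, have degree at most $(q+1)r$. By Lemma 12, those that are nonzero on $\mathcal P$ have at most
$$r(q+1)^h\le\beta|\mathcal P|$$
zeros. Lemmas 9–11, with $\alpha=\beta$, show that $H_Z$ is a conflict graph with margin $\gamma$.

Since $r<q$, Lemma 12 also shows that restriction to $\mathcal P$ is injective on polynomials of degree at most $r$. Thus
$$M\ge\binom{r+h}h\ge\frac{(\beta q/2)^h}{h!},\qquad N\le4s^2q^{h+1}.$$

Given a large $K$, choose the largest $s$ with $4s^2q^{h+1}\le\log_2K$. Then $H_Z$ has at most $K$ vertices, and $q=(\log K)^{1/(h+1)-o(1)}$. By (8),
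$$\ln m_f(K)\ge\Omega\big(q^{h-1}/s^2\big)=(\log K)^{\frac{h-1}{h+1}-o(1)}.$$
Since $h$ is arbitrary, part (a) follows. ∎

#### C.3 Proof of part (b)

We use the same curves as [18]. By [20, Theorem 1.1], for each $k\ge1$ there are curves over $\mathbb F_{2^{2k+1}}$ of genus $g\to\infty$ with $n+1$ rational points, where
$$\liminf\frac ng\ge\frac{2(2^{k+1}-1)}{3+(2^k-1)^{-1}}.$$
The right side is $(4/3-o(1))2^k$ as $k\to\infty$. For fixed $k$, the Hasse–Weil bound gives $n=O(g)$.

Fix $\kappa>0$ and a rational point $P_0$, and let $\mathcal P$ consist of the other $n$ rational points. Let $Z$ be the space of functions whose only pole is at $P_0$ and has order at most $(1+\kappa)g$, evaluated on $\mathcal P$. A nonzero function has no more zeros than its pole order. Hence Lemmas 10 and 11 apply with $u=2k+1$ and
$$\alpha=\frac{(1+\kappa)g}n,\qquad\beta=(1+2^k)\alpha.$$

By taking $\kappa$ small, $k$ large and then $g$ large, we make $\alpha$ arbitrarily small and $\beta$ smaller than any fixed number above $3/4$. The values $\alpha=0$ and $\beta=3/4$ give $a_1=3/2$ and $a_0/a_1=15/16$. Lemma 9 therefore applies whenever $\tau\le5/16$ and $\gamma<(1+\tau)/31$.

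Evaluation is injective because $\alpha<1$, so Riemann's inequality gives $M\ge\kappa g$. Also $N\le u^2n=O(g)$. Thus $M^2/N=\Omega(N)$ and $N\to\infty$. With $K=2^N$, inequality (8) proves part (b). ∎

### D Proof of Corollary 5

Theorem 2 gives compatibility. Conditional on the past, each task is active with probability $p$, so its waiting times are geometric with mean $1/p$.

Let $d_t=(pK)^{-1}\sum_{k\in S_t}g_k^{(t)}$. Its conditional mean is $\nabla F(\theta_t)$. By Cauchy–Schwarz, its conditional second moment is at most $(pK)^{-2}\cdot K\cdot pKG^2=G^2/p$. Smoothness gives
$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\eta\,\mathbb E\|\nabla F(\theta_t)\|^2+\frac{L\eta^2G^2}{2p}.$$
Summing over $t<T$ bounds the minimum by $F_0/(\eta T)+L\eta G^2/(2p)$. Substituting the stated $\eta$ completes the proof. ∎
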